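# The Size of Modular Translations of Defeasible Logic into Logic Programming under the Well-Founded Semantics

Claude

*Autonomous unpublished manuscript*

## Abstract

Maier showed that theories of the defeasible logic ADL can be translated into normal logic programs under the well-founded semantics, and that priorities and extended conflict sets can be removed from theories of both ADL and NDL. We determine how small such translations can be when they are modular in a weak sense: they must remain correct when designated input atoms are later made true, false or ambiguous.

Consider finite theories of size $n$, with priorities and conflict sets listed explicitly, in which every conflict set has at most $k+1$ members. For fixed $k$, and in either logic, we give a translation of size $O(n^{2-1/k}\log n)$ and prove that it is optimal up to a polylogarithmic factor. The lower bound is unconditional, and it allows the program arbitrary new atoms, recursion and negation. The same cost is incurred by modularly removing only the priorities, or only the extended conflict sets.

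## 1 Introduction

Nute's ambiguity blocking logic NDL and its ambiguity propagating counterpart ADL (Maier and Nute 2010) control defeasible rules in two ways. *Conflict sets* say which literals cannot hold together, and a *priority relation* says which rules prevail. Unlike most defeasible logics, these two allow conflict sets with more than two members.

Maier (2011) related the logics to the well-founded semantics (WFS) of logic programs. His direct translation applies to theories without priorities or defeaters, and it can be exponential even when conflict sets have three members. His Appendix B removes priorities, defeaters and extended conflict sets, after which the direct translation captures ADL. That transformation makes a rule for each combination of conflicting rules. On theories of size $n$ whose conflict sets have at most $k+1$ members, its worst-case size is $\Theta(n^{k+1})$.

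One purpose of these translations is to let logic programming systems reason with defeasible theories, so their size matters. For the more common defeasible logic with binary conflicts, priorities can be removed at linear cost (Antoniou et al. 2001; Maher 2001). One might expect that enough new atoms would achieve the same for ADL and NDL.

We show that they do not, and that the correct exponent for modular translations is $2-1/k$. Conflict sets with three members thus cost about $n^{3/2}$, those with four cost about $n^{5/3}$, and unrestricted ones cost $n^{2-o(1)}$. The cost comes from the interaction of the two devices. Without priorities, linear size suffices for arbitrary conflict sets. With binary conflicts, size $O(n\log n)$ suffices for arbitrary priorities.

Most of the work is in the lower bound. Priorities allow different rules for one literal to be threatened by different parts of a common list of conflict sets. We show that, for a random list, a program must devote an almost separate subprogram to each of these rules.

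Sections 2 and 3 review the two formalisms. Section 4 defines modular translations and states the main result. Sections 5 and 6 prove the upper and lower bounds, and Section 7 applies them to transformations within defeasible logic. We end with related work and the limits of the result.

## 2 The WFS for normal logic programs

All programs and theories below are finite and ground. A normal program $\Pi$ is a set of rules $a\leftarrow b_1,\dots,b_l,\sim c_1,\dots,\sim c_m$. The $b_i$ form the *positive body* and the $c_i$ the *negative body*. The *size* $|\Pi|$ is the number of atom occurrences.

Let $\mathcal I=\langle\mathcal T,\mathcal U\rangle$ be a pair of sets of atoms. The set $T_\Pi(\mathcal I)$ contains the heads of rules whose positive body lies in $\mathcal T$ and whose negative body lies in $\mathcal U$. A set $S$ is *unfounded* wrt $\mathcal I$ if every rule with head in $S$ has a positive body meeting $\mathcal U\cup S$ or a negative body meeting $\mathcal T$. The greatest such set is $U_\Pi(\mathcal I)$.

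The *well-founded model* is the least fixpoint of $W_\Pi=\langle T_\Pi,U_\Pi\rangle$ under componentwise inclusion (Van Gelder et al. 1991). Atoms in its first component are *well-founded*, those in its second are *unfounded*, and the rest are *ambiguous*. An atom that is not ambiguous is *decided*. Atoms absent from $\Pi$ count as unfounded.

Let $\gamma(S)$ be the least model of the program obtained by deleting the rules whose negative body meets $S$ and then erasing all negative bodies. The well-founded atoms form the set $\mathcal T=\mathit{lfp}(\gamma^2)$, and the unfounded atoms are those outside $\gamma(\mathcal T)$ (Van Gelder 1993).

## 3 Well-founded semantics for ADL and NDL

A *defeasible theory* is a triple $D=\langle R,C,\prec\rangle$. The set $R$ consists of strict rules $A\to p$, defeasible rules $A\Rightarrow p$ and defeaters $A\rightsquigarrow p$, where $A$ is a set of literals and $p$ is a literal. The family $C$ of conflict sets includes the *minimal* sets $\{a,\neg a\}$, and its other members are *extended*. The relation $\prec$ is an acyclic relation on non-strict rules.

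We write $R[p]$ for the rules with head $p$, $C[p]$ for the conflict sets containing $p$, and $\mathit{Lit}$ for the literals of $D$. The *size* of $D$ is the number of literal occurrences in $R$ and $C$ plus the number of pairs in $\prec$. Its *degree* is $\max_{c\in C}|c|-1$.

**Definition 1.** Let $r$ be a defeasible rule with head $p$, and let $S\subseteq \mathit{Lit}$. The rule $r$ is *opposed in* $S$ if, for some $c\in C[p]$, every $q\in c-\{p\}$ has a rule $s\in R[q]$ with $body(s)\subseteq S$ and $s\nprec r$. In NDL, *defeated in* $S$ means the same. In ADL, it means the same with "$s\nprec r$" replaced by "$s$ is strict or $r\prec s$".

In both logics, a defeated rule is opposed. The semantics of Maier (2011, Section 4) can now be stated as follows.

- $T_D(\mathcal I)$ contains the heads of the rules with body in $\mathcal T$ that are strict, or are defeasible and not opposed in $\mathit{Lit}-\mathcal U$.
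- A set $S$ is unfounded wrt $\mathcal I$ if every strict or defeasible rule with head in $S$ either has a body meeting $\mathcal U\cup S$ or is a defeasible rule defeated in $\mathcal T$.

The operators $U_D$ and $W_D$ and the well-founded model are defined as for programs.

Let $\Gamma_{\rm opp}(S)$ be the least set closed under the strict rules and the defeasible rules not opposed in $S$. Define $\Gamma_{\rm def}(S)$ likewise, with "defeated" for "opposed". Both operators are antimonotone. In NDL both are Maier's operator $\beta$, and that case of the next lemma is his.

**Lemma 1.** *Let $\mathcal T'=\mathit{lfp}(\Gamma_{\rm opp}\circ\Gamma_{\rm def})$ and $\mathcal U'=\mathit{Lit}-\Gamma_{\rm def}(\mathcal T')$. Then $\langle\mathcal T',\mathcal U'\rangle$ is the well-founded model of $D$.*

*Proof.* Let $\langle\mathcal T,\mathcal U\rangle$ be the well-founded model. The complement of $\Gamma_{\rm def}(\mathcal T)$ is unfounded wrt this model, so it lies in $\mathcal U$. Hence
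$$\Gamma_{\rm opp}(\Gamma_{\rm def}(\mathcal T))\subseteq\Gamma_{\rm opp}(\mathit{Lit}-\mathcal U)\subseteq\mathcal T.$$
It follows that $\mathcal T'\subseteq\mathcal T$, and then that $\mathcal U'\subseteq\mathcal U$.

Conversely, let $\mathcal I'=\langle\mathcal T',\mathcal U'\rangle$. Since $\mathcal T'=\Gamma_{\rm opp}(\mathit{Lit}-\mathcal U')$, we have $T_D(\mathcal I')\subseteq\mathcal T'$. Suppose a set $S$ that is unfounded wrt $\mathcal I'$ meets $\Gamma_{\rm def}(\mathcal T')$. Consider the first member of $S$ derived in forming that closure. Its rule is strict or undefeated in $\mathcal T'$, and its body misses $\mathcal U'\cup S$, a contradiction. Thus $U_D(\mathcal I')\subseteq\mathcal U'$, and the least fixpoint of $W_D$ lies below $\mathcal I'$. ∎

## 4 Modular translations

A translation that need only preserve one well-founded model can compute that model and list it. The question of size therefore requires some modularity. We ask only that the theory can be translated before the status of its inputs is known.

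**Definition 2.** A set $Q$ of atoms is a set of *inputs* of $D$ if, apart from the conflict set $\{x,\neg x\}$, each $x\in Q$ occurs only in rule bodies and $\neg x$ does not occur. A *context* $\sigma$ declares each input true, false or ambiguous. For a theory $D$, or a program $\Pi$ in which no input heads a rule, $D[\sigma]$ and $\Pi[\sigma]$ are formed by the following additions.

| $\sigma(x)$ | added to $D$ | added to $\Pi$ |
|---|---|---|
| true | $\varnothing\to x$ | $x\leftarrow$ |
| false | nothing | nothing |
| ambiguous | $\varnothing\Rightarrow x$ and $\{x\}\rightsquigarrow\neg x$ | $x\leftarrow\ \sim x$ |

In all three formalisms, these additions make $x$ well-founded, unfounded and ambiguous, respectively.

**Definition 3.** A program $\Pi$ *represents* a theory $D$ with inputs $Q$ if, for every context $\sigma$, each literal of $D$ has the same status in the well-founded models of $D[\sigma]$ and $\Pi[\sigma]$.

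Negative literals of $D$ are treated as atoms of $\Pi$. The program may use any number of new atoms and may depend on the whole of $D$ in any way.

From now on, constants may depend on $k$, and $\tilde\Omega(f)$ means $\Omega(f/\log^c n)$ for a constant $c$.

**Proposition 1 (Main result).** *Fix $k\ge1$ and either ADL or NDL.*

1. *Every theory with inputs, of size $n$ and degree at most $k$, is represented by a program of size $O(n^{2-1/k}\log n)$.*
2. *For all large $n$, some theory with inputs, of size at most $n$ and degree at most $k$, is represented only by programs of size $\tilde\Omega(n^{2-1/k})$.*

*With no bound on the degree, size $O(n^2)$ always suffices, and size $O(n^{2-\varepsilon})$ does not for any $\varepsilon>0$.*

For $k=1$, part 2 follows from a theory with $\Omega(n)$ facts. The other claims follow from Propositions 2 and 3 below.

**Example 1.** Take inputs $x_1,\dots,x_4$, rules $s_j:\{x_j\}\Rightarrow x_j'$, and two defeasible rules $r_1,r_2$ for $p$ whose bodies are well-founded. Let the extended conflict sets be $\{p,x_j',x_{j+1}'\}$ for $j=1,2,3$. Put $r_1$ below $s_1,s_2,s_3$, and put $r_2$ below $s_2,s_3,s_4$. Then $p$ is unfounded in ADL exactly when the true inputs satisfy
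$$(x_1x_2\vee x_2x_3)\wedge(x_2x_3\vee x_3x_4).$$
Each rule for $p$ sees the conflict sets through its own window. The hard theories of Section 6 have the same form.

## 5 Translating Defeasible Theories into Small Logic Programs

We first reduce the problem to the construction of a monotone circuit. Gates are conjunctions and disjunctions of any fan-in, including zero. The size of a circuit counts gates and wires.

**Lemma 2.** *Let $D$ have size $n$. Suppose a monotone circuit of size $m$ reads which body literals belong to a set $S$. Suppose that for each defeasible rule $r$ it has gates $opp_r$ and $def_r$ saying whether $r$ is opposed and whether $r$ is defeated in $S$. Then a program of size $O(n+m)$ represents $D$.*

*Proof.* Make each gate a new atom, defined by one negation-free rule for a conjunction and by one rule per wire for a disjunction. Copy the strict rules of $D$. Add a new atom $u$ with the rule $u\leftarrow\ \sim u$. For each defeasible rule $r$ with head $p$, add
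$$p\leftarrow body(r),\sim opp_r\qquad\text{and}\qquad p\leftarrow body(r),u,\sim def_r .$$

Fix a context $\sigma$. Let $Z_0$ be the set of gates that are true when $S=\varnothing$, and let $Z_{j+1}=\gamma(Z_j)$ in $\Pi[\sigma]$. Every value of $\gamma$ contains $Z_0$. So $Z_0\subseteq\gamma^2(\varnothing)$, and the sets $Z_{2j}$ converge to $\mathit{lfp}(\gamma^2)$.

Put $L_j=Z_j\cap \mathit{Lit}$. The gates in $Z_j$ are those that are true on $L_j$. The atom $u$ and the ambiguous inputs belong to $Z_j$ exactly when $j$ is odd. Hence a defeasible rule of $D$ can be used in forming $Z_{j+1}$ exactly when it is undefeated in $L_j$, if $j$ is even, or unopposed in $L_j$, if $j$ is odd. The presumption for an ambiguous input is undefeated in $L_j$ for even $j$ and opposed for odd $j$, which matches the program.

In $D[\sigma]$ we therefore have $L_{j+1}=\Gamma_{\rm def}(L_j)$ for even $j$, and $L_{j+1}=\Gamma_{\rm opp}(L_j)$ for odd $j$. Since $L_0=\varnothing$, Lemma 1 completes the proof. ∎

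**Proposition 2.** *In either logic, a theory of size $n$ is represented by a program of size*

1. *$O(n^2)$ in general;*
2. *$O(n)$ if $\prec$ is empty;*
3. *$O(n^{2-1/k}\log n)$ if its degree is at most the constant $k$.*

*Proof.* Make one gate for each rule body. For a defeasible rule $r$ with head $p$, each of the two conditions in Definition 1 has the form
$$F_r=\bigvee_{c\in C[p]}\ \bigwedge_{q\in c-\{p\}}z_{r,q},$$
where $z_{r,q}$ is the disjunction of the bodies of those rules for $q$ that count against $r$. We treat the two conditions separately. Computing each $F_r$ directly costs $O(n)$, which proves (1).

Let $m_r$ be the number of priority pairs involving $r$, so that $\sum_r m_r\le2n$. Call $q$ *special for $r$* if it heads a rule paired with $r$ by $\prec$. At most $m_r$ literals are special for $r$. For all other $q$, the value $z_{r,q}$ is a default $z_q$ that does not depend on $r$. The defaults cost $O(n)$ in total.

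If $\prec$ is empty, $F_r$ depends only on $p$. For each $c$, all the conjunctions omitting one member of $c$ can be formed from prefix and suffix conjunctions at cost $O(|c|)$. This proves (2).

For (3), call the intervals obtained by repeatedly halving a list *dyadic*. In a list of at most $n$ items, each item lies in $O(\log n)$ dyadic intervals. If $m$ items are marked, the list has a partition into $O(1+m\log n)$ dyadic intervals in which the marked items are singletons.

For each dyadic interval of each list $R[q]$, precompute its contribution to $z_q$. Marking the rules paired with $r$ then gives all the special $z_{r,q}$ at cost $O(m_r\log n)$. The total cost so far is $O(n\log n)$.

Next, list the literals, and regard each $c-\{p\}$ as an increasing tuple $(q_1,\dots,q_j)$ with $j\le k$. A *box* is a product of $j$ dyadic intervals. For each $p$, each box $B$ containing such a tuple, and each $P\subseteq\{1,\dots,j\}$, precompute
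$$G_{p,B,P}=\bigvee_{(q_1,\dots,q_j)\in B}\ \bigwedge_{i\notin P}z_{q_i},$$
where only the tuples arising from $C[p]$ are used. This costs $O(n\log^k n)$.

For a rule $r$, mark its special literals and take the resulting partition of the list. Let $B$ be a product of parts that contains a tuple from $C[p]$. Let $P$ be the set of coordinates $i$ at which the part is a special singleton $\{q_i\}$. The tuples in $B$ contribute exactly
$$G_{p,B,P}\wedge\bigwedge_{i\in P}z_{r,q_i}$$
to $F_r$. These boxes are disjoint, so their number is
$$O\big(\min\{n,(1+m_r\log n)^k\}\big)=O\big(n^{1-1/k}(1+m_r\log n)\big).$$
Summing over $r$ gives $O(n^{2-1/k}\log n)$, which also absorbs the precomputation. ∎

## 6 Theories Requiring Large Logic Programs

For $X\subseteq Q$, write $D[X]$ and $\Pi[X]$ for the result of making the inputs in $X$ true and the other inputs ambiguous. Only these contexts are needed, and only one conclusion need be preserved.

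**Proposition 3.** *Fix $k\ge2$ and either logic. For all large $n$ there is a theory $D_n$ of size $O(n)$ and degree $k$, with inputs $Q$ and an atom $p$, that has the following property. If $\Pi$ is a program such that, for all $X\subseteq Q$,*
$$p\text{ is unfounded in }\Pi[X]\iff p\text{ is unfounded in }D_n[X],$$
*then $|\Pi|=\tilde\Omega(n^{2-1/k})$. All rules of $D_n$ are defeasible, and its priority relation is transitive.*

The theory will have about $n^{1-1/k}$ rules for $p$. To the $i$th rule we assign a set $O_i$ of atoms of the program. Each $O_i$ must have nearly $n$ members, since otherwise it would give too short a description of the random conflict sets. Each atom, however, belongs to only polylogarithmically many $O_i$.

We use three known inequalities.

- **Chernoff.** A binomial variable with mean $\mu$ lies outside $[\mu/2,2\mu]$ with probability at most $2\exp(-\mu/8)$.
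- **McDiarmid (1989).** Suppose a function of $n$ independent variables changes by at most $c$ when one variable changes. It exceeds its mean by $\varepsilon$ or more with probability at most $\exp(-2\varepsilon^2/(nc^2))$.
- **Finner (1992).** Suppose events $H_i$ are determined by independent variables, and each variable affects at most $\kappa$ of the events. Then $\Pr[\bigcap_iH_i]\le\prod_i\Pr[H_i]^{1/\kappa}$.

Throughout, $n$ is large. Put $K=8k^2$, and define the polylogarithmic quantities
$$\Lambda=\lceil\log_2n\rceil,\quad \tau=12k\Lambda^2,\quad \Delta=36k\Lambda,\quad \lambda=4(2\Delta)^k\Lambda,\quad M=1+\tau+\dots+\tau^K.$$
Also put
$$v=\lceil36\Lambda\lambda(4n)^{1/k}\rceil,\qquad d=\lfloor n/(kv)\rfloor,\qquad \ell=\lfloor n/(M\lambda^2\Lambda^2)\rfloor .$$
Thus $d=\tilde\Omega(n^{1-1/k})$ and $\ell=\tilde\Omega(n)$.

### 6.1 The theories

Let $Q$ consist of $v$ inputs in each of $k$ colours. An *edge* is a set containing one input of each colour.

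**Lemma 3.** *There are sets $Q_1,\dots,Q_d\subseteq Q$, called windows, such that*

1. *each window contains at least $v/(2\Delta)$ inputs of each colour;*
2. *for any $\tau$ distinct indices, at most $\tau$ inputs lie in $2\Lambda$ or more of the corresponding windows.*

*Proof.* Put each input in each window independently with probability $1/\Delta$. By Chernoff's bound, (1) holds with probability $1-o(1)$. A given input lies in at least $2\Lambda$ of $\tau$ given windows with probability at most
$$\binom{\tau}{2\Lambda}\Delta^{-2\Lambda}\le\Big(\frac{3\tau}{2\Lambda\Delta}\Big)^{2\Lambda}=2^{-2\Lambda}\le n^{-2}.$$
So (2) fails with probability at most $d^\tau(kv)^{\tau+1}n^{-2(\tau+1)}\le1/n$. ∎

Fix such windows. Given edges $e_1,\dots,e_n$, possibly with repetitions, let $D_n$ have the rules
$$\varnothing\Rightarrow b_i,\qquad r_i:\{b_i\}\Rightarrow p\quad(1\le i\le d),\qquad s_x:\{x\}\Rightarrow x'\quad(x\in Q).$$
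Its extended conflict sets are $\{p\}\cup\{x':x\in e_j\}$ for $1\le j\le n$. For ADL, put $r_i\prec s_x$ whenever $x\in Q_i$. For NDL, put $s_x\prec r_i$ whenever $x\notin Q_i$.

There are at most $dkv\le n$ priority pairs, so the size is $O(n)$. No rule is both above one rule and below another, so $\prec$ is acyclic and transitive.

Each $b_i$ is well-founded. By Lemma 1, $p$ is unfounded in $D_n[X]$ exactly when every $r_i$ is defeated in the set of well-founded literals. In both logics this is the condition
$$G(X):\qquad\text{for every } i\le d \text{ there is a } j\le n \text{ with } e_j\subseteq X\cap Q_i .$$

To choose the edges, we need a distribution on inputs. Let $\omega\subseteq\{1,\dots,n\}$ contain each index independently with probability $\lambda/n$, and put $X_\omega=\bigcup_{j\in\omega}e_j$. Call a monotone Boolean function $h$ on subsets of $Q$ *heavy* if $\Pr_\omega[h(X_\omega)]>1/2$, and *light* otherwise.

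**Lemma 4.** *Let $\mathcal F$ be a family of at most $\exp(n/(16\lambda^2))$ monotone Boolean functions on subsets of $Q$. The edges can be chosen so that*

1. *$\Pr_\omega[G(X_\omega)]\ge1-1/n$;*
2. *$\Pr_\omega[A\subseteq X_\omega]\le n^{-8}$ for every $A\subseteq Q$ with $|A|=K$;*
3. *for any collection of at most $n^3$ heavy members of $\mathcal F$, some $Y\subseteq Q$ satisfies all of them and contains no $e_j$.*

*Proof.* Choose the edges uniformly and independently. By Chernoff's bound, with probability $1-o(1)$ every window contains $e_j$ for at least $n(2\Delta)^{-k}/2$ indices $j$, and every input lies in $e_j$ for at most $2n/v$ indices $j$. Suppose this holds.

A given window contains no edge selected by $\omega$ with probability at most $\exp(-2\Lambda)\le n^{-2}$. This gives (1). If $A\subseteq X_\omega$ and $|A|=K$, then $\omega$ selects at least $8k$ edges meeting $A$. This has probability at most $(2K\lambda/v)^{8k}\le n^{-8}$, which gives (2).

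For (3), let $\mu(h)=\Pr_\omega[h(X_\omega)]$, regarded as a function of the edges. Its mean is $\Pr[h(X^*)]$, where $X^*$ is formed like $X_\omega$ from freshly drawn random edges. Changing one edge changes $\mu(h)$ by at most $\lambda/n$. By McDiarmid's inequality, $\mu(h)$ exceeds its mean by $1/4$ or more with probability at most $\exp(-n/(8\lambda^2))$. So, with probability $1-o(1)$, every heavy $h\in\mathcal F$ has $\Pr[h(X^*)]>1/4$. Fix edges with this property and the preceding ones.

Let $Y$ be the union of $9\Lambda$ independent copies of $X^*$. By monotonicity, a heavy $h\in\mathcal F$ fails on $Y$ with probability at most $(3/4)^{9\Lambda}\le n^{-3.7}$.

The expected number of fresh edges making up $Y$ is $9\Lambda\lambda$. With probability at least $3/4$, it is at most $36\Lambda\lambda$. Given any such number, $Y$ contains a fixed $e_j$ with probability at most $(36\Lambda\lambda/v)^k\le1/(4n)$. Thus $Y$ has the required properties with probability at least $1/2-n^{-0.7}>0$. ∎

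The family $\mathcal F$ will be specified in Section 6.3, without reference to the edges.

### 6.2 Stages of the well-founded model

**Definition 4.** A *system* has atoms $1,\dots,N$. Each atom $a$ has a monotone condition $\varphi_a(X,S,B)$, where $X\subseteq Q$ and $S,B$ are sets of atoms. Each condition refers to at most four inputs or atoms. The *stages* on $X$ are given by $S_0(X)=\varnothing$ and
$$S_t(X)=\text{the largest }B\text{ such that }\varphi_a(X,S_{t-1}(X),B)\text{ holds for all }a\in B.$$
The system *computes $G$ at $o$* if, for all $X$, $o\in S_N(X)$ exactly when $G(X)$ holds.

The largest $B$ exists because the qualifying sets are closed under union. The stages increase with both $t$ and $X$.

**Lemma 5.** *Suppose $G(Q)$ holds, and $p$ is unfounded in $\Pi[X]$ exactly when $G(X)$ holds. Then a system with $O(|\Pi|)$ atoms computes $G$.*

*Proof.* We may assume that each atom has at most two rules, each with at most two body literals. To shorten a body, replace two of its literals by a new atom defined by their conjunction. To reduce the number of rules for $a$, move two of them to a new atom $b$ and add $a\leftarrow b$. New atoms never occur under $\sim$, so the action of $\gamma$ on the old atoms is unchanged in every context. Only $O(|\Pi|)$ new atoms are needed.

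The atoms of the system are the $N$ non-input atoms of this program. Iterate $W_{\Pi[X]}$ from $\langle X,\varnothing\rangle$. Inputs never change status, and the well-founded model is reached within $N$ steps. By induction, each iterate increases with $X$. So every iterate lies below the well-founded model $\langle\mathcal T^*,\mathcal U^*\rangle$ of $\Pi[Q]$. In particular, an atom can be decided in only one way, whatever $X$ is.

Given $X$ and $S$, put $\mathcal T=X\cup(S\cap\mathcal T^*)$ and $\mathcal U=S\cap\mathcal U^*$. Define $\varphi_a(X,S,B)$ as follows.

- For $a\in\mathcal T^*$, it says that some rule for $a$ has its positive body in $\mathcal T$ and its negative body in $\mathcal U$.
- For $a\in\mathcal U^*$, it says that every rule for $a$ has a positive body meeting $\mathcal U\cup(B\cap\mathcal U^*)$ or a negative body meeting $\mathcal T$.
- For any other $a$, it is false.

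These conditions restate the definitions of $T_\Pi$ and $U_\Pi$. By induction, $S_t(X)$ is the set of non-input atoms decided after $t$ steps. Since $p\in\mathcal U^*$, the system computes $G$ at $p$. ∎

### 6.3 Sketches of a system

Consider a system with $N\le n^2$ atoms. A sketch evaluates the conditions of a chosen set of atoms and replaces every other atom by a short table.

A *profile* for an atom $a$ is a set $P_a$ of at most $M$ pairs $(A,t)$, where $A\subseteq Q$, $|A|\le K$ and $1\le t\le N$. A set $X$ *releases $a$ by time $t$* if some $(A,t')\in P_a$ has $A\subseteq X$ and $t'\le t$. Given a profile for each atom, we call $X$ *covered* if, for every $t\le N$, it releases every member of $S_t(X)$ by time $t$.

**Definition 5.** Fix profiles, an index $i\le d$, and a set $O$ of atoms. For $Z\subseteq Q$, put $Z^i=Z\cup(Q-Q_i)$. The *sketch* has stages $\tilde S_t(Z)$, with $\tilde S_0(Z)=\varnothing$. For $t\ge1$, $\tilde S_t(Z)$ is the largest set $B$ of atoms released by $Z^i$ by time $t$ such that
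$$\varphi_a(Z^i,\tilde S_{t-1}(Z),B)\quad\text{holds for all }a\in B\cap O.$$
The *tests* of the sketch are the functions
$$h_{a,A,t}(Z)=\varphi_a\big((Z\cup A)^i,\ \tilde S_{t-1}(Z\cup A),\ \tilde S_t(Z\cup A)\big)\qquad\text{for }(A,t)\in P_a,$$
together with the functions $h_a(Z)$ saying that $a\in\tilde S_N(Z)$.

An atom outside $O$ belongs to $\tilde S_t(Z)$ as soon as it is released. By induction on $t$, the stages and tests increase with $Z$, decrease as $O$ grows, and depend on $Z$ only through $Z\cap Q_i$.

Let $\mathcal F$ consist of all tests of all sketches with $|O|\le\ell$, over all systems with $N\le n^2$ and all profiles. A test of $a$ is determined by the following data:

- $N$, $i$, $O$ and the subscript of the test;
- the conditions of the atoms in $O\cup\{a\}$;
- the profiles of these atoms and of the atoms to which their conditions refer.

A condition takes $O(\Lambda)$ bits, namely four names and a truth table of constant size. A profile takes $O(M\Lambda)$ bits. Hence
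$$\log|\mathcal F|=O((\ell+1)M\Lambda)=o(n/\lambda^2).$$
The family $\mathcal F$ does not depend on the edges. **We now fix the edges, and hence $D_n$, by applying Lemma 4 to this family.**

**Lemma 6.** *In any sketch, the following hold for all $t\le N$.*

1. *If $X$ is covered, then $S_t(X)\subseteq\tilde S_t(X)$.*
2. *If $Y$ satisfies every test $h_{a,A,t'}$ with $a\notin O$, then $\tilde S_t(Y)\subseteq S_t(Y^i)$.*

*Proof.* Both parts are by induction on $t$, and the case $t=0$ is trivial.

For (1), the members of $S_t(X)$ are released by $X$, and hence by $X^i$, by time $t$. Each member $a$ satisfies $\varphi_a(X,S_{t-1}(X),S_t(X))$. By monotonicity and the inductive hypothesis, $S_t(X)$ qualifies as a set $B$ in Definition 5.

For (2), let $B=\tilde S_t(Y)\cup S_t(Y^i)$. It suffices to show $\varphi_a(Y^i,S_{t-1}(Y^i),B)$ for each $a\in B$. For $a\in S_t(Y^i)$ and for $a\in\tilde S_t(Y)\cap O$, this follows from the definitions, monotonicity and the inductive hypothesis.

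Otherwise $a\notin O$, and some $(A,t')\in P_a$ has $A\subseteq Y^i$ and $t'\le t$. If $t'<t$, then $a\in\tilde S_{t-1}(Y)\subseteq S_t(Y^i)$, a case already handled. If $t'=t$, note that $(Y\cup A)^i=Y^i$. The test $h_{a,A,t}(Y)$ then gives $\varphi_a(Y^i,\tilde S_{t-1}(Y),\tilde S_t(Y))$, and monotonicity finishes the proof. ∎

### 6.4 Choosing the profiles

We need profiles that cover most sets $X_\omega$. We also need that, once $(A,t)$ releases $a$, no small set of inputs outside $A$ is indispensable for deciding $a$ by time $t$.

**Lemma 7.** *For every system with $N\le n^2$, there are profiles and an event $\Omega'$ of probability $1-o(1)$ such that*

1. *$X_\omega$ is covered for every $\omega\in\Omega'$;*
2. *whenever $(A,t)\in P_a$, $J\subseteq Q-A$ and $|J|\le\tau$,*
$$\Pr[\,\omega\in\Omega',\ a\in S_t(X_\omega),\ X_\omega\cap J=\varnothing\,]\ge n^{-5}/2.$$

*Proof.* We first discard rare events. Start with the set $\Omega$ of all outcomes, and for the current $\Omega$ write
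$$\mathcal E(a,t,J)=\{\omega\in\Omega: a\in S_t(X_\omega),\ X_\omega\cap J=\varnothing\}.$$
While some such event, with $1\le t\le N$ and $|J|\le\tau$, is nonempty and has probability below $n^{-5}$, delete it from $\Omega$. In the same step, delete every $\omega$ for which $X_\omega$ has at least $K$ elements in the union of the sets $J$ used so far for this pair $(a,t)$. Probabilities always refer to the original distribution. The process ends, because $\Omega$ is finite.

We claim that each pair $(a,t)$ is used at most $M$ times. Let $J_1,\dots,J_m$ be its sets, in order. Choose $\omega_u$ from the event $\mathcal E(a,t,J_u)$ deleted at the corresponding step, and put
$$V_u=X_{\omega_u}\cap(J_1\cup\dots\cup J_{u-1}).$$
Then $|V_u|<K$ and $V_u\cap J_u=\varnothing$. Also $V_w\cap J_u\ne\varnothing$ for $u<w$, because $\omega_w$ survived the earlier step.

Any sequence with these two intersection properties, with $|J_u|\le\tau$ and $|V_u|\le b$, has length at most $1+\tau+\dots+\tau^b$. This is clear for $b=0$. For $b>0$, every $V_w$ with $w>1$ contains some $x\in J_1$. For fixed $x$, take the subsequence of indices with $x\in V_w$. None of its sets $J_w$ contains $x$, so removing $x$ from its sets $V_w$ gives a sequence of the same kind for $b-1$. The bound follows by induction, and so does the claim.

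By Lemma 4(2), the total probability deleted is at most
$$N^2\big(Mn^{-5}+(\tau M)^Kn^{-8}\big)=o(1).$$
Fix the final $\Omega$. Each $\mathcal E(a,t,J)$ with $t\le N$ and $|J|\le\tau$ is now empty or has probability at least $n^{-5}$.

Next fix an atom $a$. For $A\subseteq Q$, let $t(A)$ be the least $t\in\{1,\dots,N\}$ such that $\mathcal E(a,t,J)\neq\varnothing$ for all $J\subseteq Q-A$ with $|J|\le\tau$. If there is none, let $t(A)=N+1$. Choose $J(A)\subseteq Q-A$, of size at most $\tau$, such that
$$\mathcal E(a,t(A)-1,J(A))=\varnothing.$$
This is possible also when $t(A)=1$, since stage $0$ is empty.

Build a tree with root $\varnothing$, in which each node $A$ with $|A|<K$ has the children $A\cup\{x\}$ for $x\in J(A)$. The tree has at most $M$ nodes. Let $P_a$ consist of the pairs $(A,t(A))$ for which $A$ is a node and $t(A)\le N$.

Let $\Omega'$ consist of those $\omega\in\Omega$ for which $X_\omega$ contains no node of size $K$ from the tree of any atom. By Lemma 4(2),
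$$\Pr[\Omega-\Omega']\le NMn^{-8}\le n^{-5}/2.$$
This proves (2), and it shows that $\Pr[\Omega']=1-o(1)$.

For (1), let $\omega\in\Omega'$ and $a\in S_t(X_\omega)$, with $t\le N$. Choose a largest node $A\subseteq X_\omega$ in the tree of $a$. Then $|A|<K$. If $t<t(A)$, then $a\in S_{t(A)-1}(X_\omega)$, so $X_\omega$ meets $J(A)$ and contains a child of $A$. This contradicts the choice of $A$. Hence $t(A)\le t$, and $X_\omega$ releases $a$ by time $t$. ∎

### 6.5 Proof of Proposition 3

By Lemma 4(1) and monotonicity, $G(Q)$ holds. So Lemma 5 gives a system with $N=O(|\Pi|)$ atoms that computes $G$ at an atom $o$. We may assume $N\le n^2$. Take the profiles and the event $\Omega'$ of Lemma 7.

For each $i\le d$, construct a set $O_i$ as follows. Begin with the empty set. While some atom $a\notin O_i$ has a light test $h_{a,A,t}$ in the sketch for $i$ and $O_i$, add $a$ to $O_i$. Tests decrease as $O_i$ grows, so light tests stay light. Write $h^i$ for the final tests. Then $a\in O_i$ exactly when some $h^i_{a,A,t}$ is light.

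**Each $O_i$ has more than $\ell$ members.** Suppose $|O_i|\le\ell$. Then all the tests $h^i$ belong to $\mathcal F$. The tests $h^i_{a,A,t}$ with $a\notin O_i$ are heavy by construction. The test $h^i_o$ is heavy by Lemmas 4(1), 7(1) and 6(1). Together these are at most $NM+1\le n^3$ tests.

By Lemma 4(3), some $Y$ satisfies all of them and contains no $e_j$. Lemma 6(2) gives
$$o\in\tilde S_N(Y)\subseteq S_N(Y^i),$$
so $G(Y^i)$ holds. But $Y^i\cap Q_i\subseteq Y$ contains no $e_j$. This is a contradiction.

**Each atom lies in fewer than $M\tau$ of the $O_i$.** Suppose $a$ lies in at least $M\tau$ of them. Then there are a single pair $(A,t)\in P_a$ and a set $I$ of $\tau$ indices such that $h^i_{a,A,t}$ is light for all $i\in I$. Let $J$ be the set of inputs outside $A$ that lie in at least $2\Lambda$ of the windows $Q_i$ with $i\in I$. By Lemma 3, $|J|\le\tau$.

For $i\in I$, let $H_i$ be the event that $h^i_{a,A,t}(X_\omega-J)$ holds. By monotonicity and lightness, $\Pr[H_i]\le1/2$. Whether $j\in\omega$ can affect $H_i$ only if $e_j$ meets $Q_i-(A\cup J)$. So each index $j$ affects at most $2k\Lambda$ of these events. Finner's inequality gives
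$$\Pr\Big[\bigcap_{i\in I}H_i\Big]\le2^{-\tau/(2k\Lambda)}=2^{-6\Lambda}\le n^{-6}.$$

On the other hand, suppose that $\omega\in\Omega'$, $a\in S_t(X_\omega)$ and $X_\omega\cap J=\varnothing$. Then $\varphi_a(X_\omega,S_{t-1}(X_\omega),S_t(X_\omega))$ holds. Since $X_\omega$ is covered, Lemma 6(1) and monotonicity show that $h^i_{a,A,t}(X_\omega)$ holds for every $i$. As $X_\omega-J=X_\omega$, all the events $H_i$ occur. By Lemma 7(2), their intersection has probability at least $n^{-5}/2$. This is a contradiction.

The two claims together give
$$d\ell\le\sum_{i\le d}|O_i|\le NM\tau.$$
Therefore $N\ge d\ell/(M\tau)=\tilde\Omega(n^{2-1/k})$. ∎

## 7 Eliminating Priorities or Extended Conflict Sets

We return to transformations within defeasible logic. Say that a theory $E$ *simulates* $D$ if the inputs of $D$ are inputs of $E$, and each literal of $D$ has the same status in $D[\sigma]$ and $E[\sigma]$ for every context $\sigma$. Each of the two theories may be read in either logic.

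**Proposition 4.** *Fix $k\ge2$.*

1. *Every theory of size $n$ and degree at most $k$ is simulated by a theory of size $O(n^{2-1/k}\log n)$ with no priorities, no defeaters and only minimal conflict sets.*
2. *Every theory without priorities that simulates $D_n$ has size $\tilde\Omega(n^{2-1/k})$, whatever its conflict sets.*
3. *For $1\le j<k$, every theory of degree at most $j$ that simulates $D_n$ has size $\tilde\Omega\big(n^{(2-1/k)/(2-1/j)}\big)$, whatever its priorities.*

*Proof.* For (1), take the program of Proposition 2(3) and apply Maier's reverse translation to the atoms that occur under $\sim$. That is, make every rule strict, replace each $\sim a$ by $\neg a$, and add $\varnothing\Rightarrow\neg a$ for each such $a$. All these atoms are new. Call the result $E$.

In either logic, the presumption for $\neg a$ is opposed, and also defeated, in $S$ exactly when some rule for $a$ has its body in $S$. If $S$ is a value of $\Gamma_{\rm opp}$ or $\Gamma_{\rm def}$, or is the set $Z_0$ from Lemma 2, this is equivalent to $a\in S$. So alternating $\Gamma_{\rm def}$ and $\Gamma_{\rm opp}$ from $Z_0$ in $E[\sigma]$ reproduces the sets $Z_j$ on the atoms of the program. Every value of these operators contains $Z_0$, so the alternation converges to the model described in Lemma 1. Thus $E$ simulates $D$.

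For (2) and (3), let a simulating theory have size $m$. By Proposition 2, it is represented by a program of size $O(m)$ or $O(m^{2-1/j}\log m)$, respectively. This program also represents $D_n$, and Proposition 3 applies. ∎

Part 2, and part 3 with $j=1$, show that removing either device costs as much in the worst case as removing both, up to polylogarithmic factors. The exponent in part 3 always exceeds $1$. So each additional member allowed in a conflict set makes prioritized theories polynomially more succinct.

## 8 Related Work

The closest work is Maier (2011), from which we take the semantics, the reverse translation and the use of atoms recording that a rule is supported. That paper proves correctness and does not consider lower bounds on size. We know of no earlier superlinear lower bound for translating ADL or NDL when new atoms are allowed.

Antoniou et al. (2001) study modular and incremental transformations for defeasible logic with binary conflicts. Maher (2012, 2013) compares defeasible logics, including well-founded ones, by polynomial-time simulations that must survive additions to the theory. Definition 3 is in that tradition. Our bounds concern differences within polynomial size, which such simulations do not distinguish.

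The upper bound uses the idea of range trees (Bentley 1980). Computing many disjunctions with a few omissions each, without subtraction, was studied by Valiant (1986) and by Kaski et al. (2012). Proposition 2 is a sparse variant in which the number of omissions differs from rule to rule.

Ikenmeyer et al. (2019) showed that undetermined inputs reduce questions about three-valued circuits to monotone complexity. Lemma 5 rests on the same idea. Known monotone circuit bounds do not directly give Proposition 3, however. Unrolling the nested fixpoints of the WFS in the straightforward way can cube the size, which would erase a subquadratic bound.

The classical results that monotone computations cannot share work, such as those of Paterson (1975) and Galbiati and Fischer (1981), concern several outputs. Here only the conjunction $G$ is visible. Our profiles play a role similar to that of the approximators of Razborov (1985). Lemma 4(3) is an Occam argument in the sense of Blumer et al. (1987). The bound on sequences in Lemma 7 is a weak form of the skew two-families theorem (Frankl 1982).

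## 9 Conclusion

For fixed degree $k$, the $\Theta(n^{k+1})$ size of Maier's transformation can be reduced to $O(n^{2-1/k}\log n)$. No modular translation into logic programs, or into unprioritized theories, has a smaller exponent. This holds whether ambiguity is blocked or propagated.

The lower bound depends on allowing ambiguous inputs. For $k=2$, the function $G$ reduces to a product of matrices whose dimensions are $\sqrt n$ up to polylogarithmic factors. Strassen's (1969) algorithm then gives a stratified program of size $O(n^{1.41})$ that decides whether $p$ is unfounded in every context having only true and false inputs. By Proposition 3, for large $n$ any such program fails in some context with ambiguous inputs. The best size for two-valued contexts remains open.

The hard theories are chosen at random, and we do not have an explicit family. We also leave open the exact logarithmic factors, and whether Proposition 4(3) is tight for $j\ge2$.

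## References

- Antoniou, G., Billington, D., Governatori, G., and Maher, M. J. 2001. Representation results for defeasible logic. *ACM Transactions on Computational Logic* 2.
- Bentley, J. L. 1980. Multidimensional divide-and-conquer. *Communications of the ACM* 23.
- Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. K. 1987. Occam's razor. *Information Processing Letters* 24.
- Finner, H. 1992. A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability* 20.
- Frankl, P. 1982. An extremal problem for two families of sets. *European Journal of Combinatorics* 3.
- Galbiati, G. and Fischer, M. J. 1981. On the complexity of 2-output Boolean networks. *Theoretical Computer Science* 16.
- Ikenmeyer, C., Komarath, B., Lenzen, C., Lysikov, V., Mokhov, A., and Sreenivasaiah, K. 2019. On the complexity of hazard-free circuits. *Journal of the ACM* 66. arXiv:1711.01904.
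- Kaski, P., Koivisto, M., and Korhonen, J. H. 2012. Fast monotone summation over disjoint sets. In *IPEC 2012*. arXiv:1208.0554.
- Maher, M. J. 2001. Propositional defeasible logic has linear complexity. *Theory and Practice of Logic Programming* 1.
- Maher, M. J. 2012. Relative expressiveness of defeasible logics. *Theory and Practice of Logic Programming* 12.
- Maher, M. J. 2013. Relative expressiveness of well-founded defeasible logics. In *AI 2013: Advances in Artificial Intelligence*.
- Maier, F. 2011. Interdefinability of defeasible logic and logic programming under the well-founded semantics. arXiv:1106.1957.
- Maier, F. and Nute, D. 2010. Well-founded semantics for defeasible logic. *Synthese* 176.
- McDiarmid, C. 1989. On the method of bounded differences. In *Surveys in Combinatorics*.
- Paterson, M. S. 1975. Complexity of monotone networks for Boolean matrix product. *Theoretical Computer Science* 1.
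- Razborov, A. A. 1985. Lower bounds on the monotone complexity of some Boolean functions. *Doklady Akademii Nauk SSSR* 281.
- Strassen, V. 1969. Gaussian elimination is not optimal. *Numerische Mathematik* 13.
- Valiant, L. G. 1986. Negation is powerless for Boolean slice functions. *SIAM Journal on Computing* 15.
- Van Gelder, A. 1993. The alternating fixpoint of logic programs with negation. *Journal of Computer and System Sciences* 47.
- Van Gelder, A., Ross, K. A., and Schlipf, J. S. 1991. The well-founded semantics for general logic programs. *Journal of the ACM* 38.
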